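# Interpolation and Exact Minimization of Ratios of Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidon characterized the values and gradients on a simplex which can be matched by a ratio of quadratics whose denominator is a square. This paper extends his criterion to every quadratic denominator and to every set of points spanning $\mathbb R^n$. It then shows that any ratio of quadratics whose denominator is positive on the sampled region is determined, with probability one, by its values and gradients at $n+2$ random points. No $n+1$ points suffice unless the function is a ratio of affine functions. If the function has a strict local minimizer and takes distinct values at the vertices of a simplex, the one additional point can be chosen deterministically. When equal values may occur, deterministic methods need exactly $2n+1$ evaluations in the worst case on ratios whose matrix pencil is definite.

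## 1. Introduction

An optimization method is often judged by the class of functions which it minimizes exactly from finitely many evaluations. Davidon [4] enlarged this class from quadratic to *conic* functions $p/\gamma^2$, with $p$ quadratic and $\gamma$ affine. His main theorem says that values $f_i$ and gradients $g_i$ at the vertices $x_i$ of a simplex belong to a conic function iff some positive numbers $\gamma_i$ satisfy

$$f_j-f_i=\frac12\Big(\frac{\gamma_i}{\gamma_j}g_i+\frac{\gamma_j}{\gamma_i}g_j\Big)^T(x_j-x_i)\tag{1.1}$$

for all $i$ and $j$. From this he obtained a minimizer of any conic function which has one, using $n+1$ evaluations with decreasing values at affinely independent points.

This paper allows both numerator and denominator to be arbitrary quadratics. That roughly doubles the number of parameters, and it admits all generalized Rayleigh quotients. An *evaluation* gives only the value and gradient of the quotient; the numerator and denominator are never observed separately. The denominator is assumed positive where evaluations are made. The results are these:

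1) For any affinely spanning or affinely independent set of points, interpolation is equivalent to a system of linear equations for the denominator. Equation (1.1) is the special case of a square denominator (Theorem 1).

2) If a ratio has distinct values at the $n+1$ vertices of a simplex, then one more evaluation at almost any point determines it, in $O(n^3)$ operations. Suppose also that the ratio is *definite*, as is every ratio with a strict local minimizer. Then a point which is certain to work can be selected before evaluating there (Theorem 2).

3) The number $n+2$ is optimal for each individual ratio, except for ratios of affine functions. If there is a strict local minimizer, then $n+1$ evaluations which miss it do not even determine the minimum value (Theorem 3).

4) Without the hypothesis of distinct values, the best deterministic method needs exactly $2n+1$ evaluations in the worst case to determine a definite ratio, or its infimum (Theorem 4).

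A ratio has $(n+1)(n+2)-1$ parameters, so $n+2$ evaluations supply just one number to spare. Such counts are unreliable in degree two: a single quadratic has about half as many parameters, yet it needs $n+1$ evaluations. This is the quadratic exception in the Alexander–Hirschowitz theorem [1]. Most of the work below goes into showing that the count is correct for every ratio.

Later work on Davidon's model includes Sorensen's superlinear convergence theorem [13] and the conic algorithm of Gourgeon and Nocedal [5]. The closest extension of finite termination known to me is Lukšan's [8], [9], for functions of one positive definite quadratic and one linear function. The fractional model of Zhu, Ni, and Zeng [14] has further affine factors in its denominator. None of these treats a second unknown quadratic. The recent methods [2], [3] do treat quotients of two quadratic forms, but they are iterative and use the two forms separately.

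Section 2 fixes terms, and § 3 gives the interpolation criterion. Section 4 contains the main result, recovery from $n+2$ evaluations. Section 5 proves the lower bounds and treats equal values.

Throughout, $n\ge1$, $N=n+1$, and arithmetic is exact. Vectors with $N$ components are indexed from $0$, the $e_i$ are the coordinate vectors, and $u\circ v$ is the componentwise product.

## 2. Definitions and first consequences

$X$ is a compact convex set in $\mathbb R^n$ with nonempty interior, in which all evaluations are made. For $x\in\mathbb R^n$, put $\hat x=(x,1)\in\mathbb R^N$.

A *quadratic* is a real polynomial of degree at most two. Quadratics $p$ and $q$ are written $p(x)=\hat x^TA\hat x$ and $q(x)=\hat x^TB\hat x$, with $A$ and $B$ symmetric. Put $q[x,y]=\hat x^TB\hat y$.

A *ratio* is a quotient $f=p/q$ of quadratics with $q>0$ on $X$. Minimizers and infima refer to the set where $q>0$. A ratio is:

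- *collinear* iff it is a quotient of affine functions, possibly constant;
- *definite* iff it has a representation for which some real combination $sA+tB$ is positive definite.

A pair $(p,q)$ *fits* the value $f_i$ and gradient $g_i$ at $x_i$ iff $p-f_iq$ vanishes at $x_i$ and has gradient $q(x_i)g_i$ there. Equivalently,

$$2(A-f_iB)\hat x_i=q(x_i)\,\ell_i,\qquad \ell_i=(g_i,\,-g_i^Tx_i).\tag{2.1}$$

Evaluations *determine* a ratio iff no other ratio gives the same values and gradients.

The following consequences will be used.

1) *Linearity.* Fitting is a linear condition on $(p,q)$, and it is preserved by restriction to an affine subspace through $x_i$. If $q(x_i)\ne0$, it says exactly that $p/q$ has value $f_i$ and gradient $g_i$ at $x_i$.

2) *Minimizers.* Let $f$ have a strict local minimizer $x_*$, with value $f_*$. The quadratic $p-f_*q$ then has a strict local minimum $0$ at $x_*$. Hence $A-f_*B$ is positive semidefinite with null space spanned by $\hat x_*$, and $x_*$ is the unique global minimizer. Since $\hat x_*^TB\hat x_*>0$, the matrix $A-\lambda B$ is positive definite for $\lambda$ slightly less than $f_*$. Thus $f$ is definite, and

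$$f_*=\max\{\lambda: A-\lambda B\text{ is positive semidefinite}\}.\tag{2.2}$$

3) *Common factors.* If $f$ is not collinear, the quadratic forms of $A$ and $B$ are coprime over $\mathbb R$, and hence over $\mathbb C$. Its representation is then unique up to a scalar. A nonconstant definite ratio is not collinear, since a common real linear factor would divide a positive definite form in at least two variables. The same holds for the restriction of a definite ratio to a line on which it is not constant.

4) *Symmetric extension.* If vectors $z_i$ are linearly independent and $r_i^Tz_j=r_j^Tz_i$ for all $i,j$, then some symmetric $A$ has $Az_i=r_i$. To see this, complete the $z_i$ to a basis, fill in the prescribed rows and columns of the bilinear form, and set its other entries to zero.

5) *Dimension.* Two standard facts about complex varieties are needed [6, Prop. I.7.1 and Ex. II.3.22]. First, irreducible varieties of dimensions $r$ and $s$ in $\mathbb C^m$ meet, if at all, in dimension at least $r+s-m$. Second, a regular map on a constructible set preserves dimension if its fibers are finite, and lowers dimension by at least $k$ if all its nonempty fibers have dimension at least $k$.

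## 3. Rational interpolations

The proof of the first theorem carries the symmetric extension argument of [4] over to an arbitrary denominator.

**THEOREM 1.** *Let values $f_i$ and gradients $g_i$ be given at a finite or infinite family of points $x_i$ which either affinely spans $\mathbb R^n$ or is affinely independent. Let $q$ be any quadratic. There is a quadratic $p$ for which $(p,q)$ fits all these data iff*

$$2(f_j-f_i)\,q[x_i,x_j]=\big(q(x_i)g_i+q(x_j)g_j\big)^T(x_j-x_i)\tag{3.1}$$

*for all $i$ and $j$. If the points span, $p$ is unique.*

*Proof.* Put $r_i=f_iB\hat x_i+\frac12q(x_i)\ell_i$, so that (2.1) reads $A\hat x_i=r_i$. Since $\ell_i^T\hat x_j=g_i^T(x_j-x_i)$,

$$r_i^T\hat x_j=f_i\,q[x_i,x_j]+\tfrac12q(x_i)g_i^T(x_j-x_i).\tag{3.2}$$

Thus (3.1) is the equation $r_i^T\hat x_j=r_j^T\hat x_i$. It is necessary because $A$ is symmetric. For independent points it is sufficient by symmetric extension.

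If the points span, choose a basis among the $\hat x_i$, and let $A$ be the unique symmetric matrix with $A\hat x_i=r_i$ on this basis. For each basis index $i$ and every $j$,

$$\hat x_i^T(A\hat x_j-r_j)=r_i^T\hat x_j-r_j^T\hat x_i=0.$$

Hence $A\hat x_j=r_j$ for every $j$. □

For finitely many such points, the existence of an interpolation whose denominator is positive at the points is therefore a linear programming problem.

**COROLLARY 1.** *For points as in Theorem 1, let $\gamma$ be affine with positive values $\gamma_i$ at $x_i$. There is an interpolation $p/\gamma^2$ iff (1.1) holds.*

*Proof.* For $q=\gamma^2$, divide (3.1) by $2q[x_i,x_j]=2\gamma_i\gamma_j$. □

On a simplex the $\gamma_i$ can be prescribed freely, and this is Theorem 1 of [4].

Now let $x_0,\dots,x_n$ be the vertices of a simplex, and suppose the $f_i$ are distinct. Let $w=w(x)$ be the vector of barycentric coordinates of $x$, so that $\hat x=\sum w_i\hat x_i$. Define $N\times N$ matrices $F=\operatorname{diag}(f_i)$ and $K$ by

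$$K_{ii}=1,\qquad K_{ij}=\frac{g_i^T(x_j-x_i)}{f_j-f_i}\quad(i\ne j).\tag{3.3}$$

**COROLLARY 2.** *For distinct values on a simplex, the fitting pairs are exactly*

$$p=w^TDKFw,\qquad q=w^TDKw,\qquad D=\operatorname{diag}(\beta_i),\tag{3.4}$$

*where the numbers $\beta_i=q(x_i)$ are arbitrary. If the simplex lies in $X$, a ratio $f$ with these data is collinear iff $K$ has rank one, and then*

$$f=\sum_jK_{0j}f_jw_j\Big/\sum_jK_{0j}w_j.\tag{3.5}$$

*Proof.* Equations (3.1) and (3.2) give

$$2q[x_i,x_j]=\beta_iK_{ij}+\beta_jK_{ji},\qquad 2p[x_i,x_j]=\beta_iK_{ij}f_j+\beta_jK_{ji}f_i,$$

and they impose no condition on the $\beta_i$. This is (3.4).

If $K$ has rank one, then $K_{ij}=K_{0j}/K_{0i}$. Cancel the factor $\sum\beta_iw_i/K_{0i}$ in (3.4) to get (3.5). Conversely, let $f$ be collinear, with affine denominator $k$ in lowest terms. Since $k$ divides $q$, it is nonzero at the vertices. Differentiate $f$ to get $K_{ij}=k(x_j)/k(x_i)$, so that $K$ has rank one. □

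The matrix of the $q[x_i,x_j]$ has the form of a tangential Loewner matrix [10]. The use of denominator values as weights is familiar from barycentric interpolation in one variable [12].

**COROLLARY 3.** *If a differentiable quasiconvex function has distinct values at the vertices of a simplex, then its values and gradients there are matched by a quotient of quadratics whose denominator is positive on the whole simplex.*

*Proof.* Number the vertices so that $f_0<\dots<f_n$. Quasiconvexity gives $K_{ij}\ge0$ for $i>j$. Take $\beta_i=\tau^{2i}$ with $\tau>0$, and put $z_i=\tau^iw_i$. On the simplex,

$$q\ge\sum_iz_i^2-\sum_{i<j}\tau^{i-j}|K_{ij}|z_iz_j,$$

and this form is positive definite for large $\tau$. □

Conic functions lack this property. For $\xi^4+2\eta^2$ at $(0,0)$, $(1,0)$, and $(0,1)$, two of the equations (1.1) force $\gamma_0:\gamma_1:\gamma_2=2:1:2$, and the third then reads $1=3$.

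## 4. Recovery from $n+2$ evaluations

After a simplex with distinct values has been evaluated, only the $\beta_i$ remain unknown. For $v\in\mathbb C^N$, define

$$G(v)=\operatorname{diag}(Kv)+\operatorname{diag}(v)K^T,$$

so that $G(v)y=y\circ Kv+v\circ K^Ty$. Define the $(N+1)\times N$ matrix

$$R(w,\phi)=\begin{pmatrix}G\big((F-\phi I)w\big)\\ (Kw)^T\end{pmatrix}.$$

Call $x$ *safe* iff its barycentric coordinates are all nonzero and $R(w(x),\phi)$ has rank $N$ for every $\phi\in\mathbb C$. This resembles Hautus's observability test [7]. Safety depends only on the data at the vertices. It can be checked by computing the greatest common divisor of the maximal minors of $R$, as polynomials in $\phi$.

**ALGORITHM 1.**

*Input:* The values and gradients of a ratio $f$ at the vertices of an $n$ dimensional simplex in $X$, the values being distinct.

*Step 1.* Form $K$. If it has rank one, return (3.5).

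*Step 2.* Choose $x\in X$ whose barycentric coordinates $w_i$ are all nonzero. Obtain the value $\phi$ and gradient $g$ of $f$ at $x$, and put $d_i=g^T(x_i-x)$.

*Step 3.* If $R(w,\phi)$ has rank less than $N$, report failure. Otherwise solve

$$R(w,\phi)\,y=\begin{pmatrix}w\circ d\\1\end{pmatrix},\tag{4.1}$$

and return (3.4) with $\beta_i=y_i/w_i$.

Apart from the choice of $x$, this takes $O(n^3)$ arithmetic operations.

**THEOREM 2.** *Let $f$ be a ratio with distinct values at the vertices of an $n$ dimensional simplex in $X$. Whenever Algorithm 1 returns a function, that function is $f$, and the evaluations made determine $f$. Furthermore:*

(i) *The algorithm succeeds for all $x\in X$ outside the zero set of a nonzero polynomial, which may depend on $f$.*

(ii) *It succeeds for every safe $x\in X$. If $f$ is definite, then all $x$ outside the zero set of a nonzero polynomial are safe.*

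The proof uses the following property of $G$.

**LEMMA.** *For every square matrix $K$ with unit diagonal, $\det G(v)$ is a nonzero polynomial. If row $m$ of $K$ has a nonzero entry off the diagonal, then $\det G(v)$ does not vanish identically on the hyperplane $v_m=0$.*

*Proof.* Column $i$ of $G(v)$ is

$$\sum_jK_{ij}v_j(e_i+e_j).\tag{4.2}$$

Let $\sigma(i)\le i$ be the least $j$ with $K_{ij}\neq0$. Put $v_j=\varepsilon^j$ and divide column $i$ by $K_{i\sigma(i)}\varepsilon^{\sigma(i)}$. As $\varepsilon\to0$, this column tends to $e_i+e_{\sigma(i)}$. The limiting matrix is triangular with diagonal entries $1$ or $2$, so $G(v)$ is invertible for small $\varepsilon>0$.

For the second assertion, renumber so that $m$ is the last index. Then $\sigma(i)\neq m$ for every $i$, and the same argument applies with $v_m$ replaced by $0$. □

*Proof of Theorem 2.* Corollary 2 justifies Step 1. For Step 3, take any pair (3.4), and put $y=Dw$ and $v=(F-\phi I)w$. Then $q(x)=y^TKw$. Take the inner product of the fitting equation (2.1) at $x$ with each $\hat x_i$ to get the equivalent equations

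$$\beta_i(Kv)_i+(f_i-\phi)(K^Ty)_i=q(x)\,d_i.$$

Multiply by $w_i\ne0$ to get $G(v)y=q(x)\,(w\circ d)$. Thus the solutions of (4.1) correspond exactly to the pairs which fit all $n+2$ evaluations and have $q(x)=1$. Every ratio with these data has such a representation. Hence (4.1) is consistent, and if $R(w,\phi)$ has rank $N$, then $f$ is determined and returned. In particular, every safe point succeeds.

*Proof of* (i). Assume that $f$ is not collinear. Fix its representation (3.4), in which all $\beta_i>0$, and regard

$$a(w)=w^TDKFw,\qquad b(w)=w^TDKw$$

as forms on $\mathbb C^N$. They are coprime, so their common zero set $V$ has dimension at most $N-2$. Consider the homogeneous polynomial

$$\pi(w)=\det G\big((b(w)F-a(w)I)w\big).$$

For $x\in X$, it equals $q(x)^N\det G\big((F-f(x)I)w\big)$ at $w=w(x)$. A nonzero homogeneous polynomial cannot vanish identically on the real hyperplane $\sum w_i=1$. It therefore suffices to show that $\pi\ne0$.

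Choose $v\in\mathbb C^N$ with these three properties:

(a) $\det G(v)\ne0$;

(b) the numbers $c_i=\beta_iv_i(Kv)_i$ are nonzero, and so is their sum;

(c) $v$ is not of the form $(F-\phi I)w$ with $w\in V$ and $\phi\in\mathbb C$.

Such a $v$ exists because each property fails only within a proper algebraic subset. For (a) this is the lemma. For (b), the coefficient of $v_i^2$ in both $c_i$ and $\sum c_j$ is $\beta_i$. For (c), the excluded vectors form a set of dimension at most $\dim V+1\le N-1$.

By (b) and the distinctness of the $f_i$, the polynomial $\sum_ic_i\prod_{j\ne i}(f_j-\phi)$ has degree $n\geq1$ in $\phi$ and vanishes at no $f_i$. Let $\phi$ be a root, and put $w=(F-\phi I)^{-1}v$. Then

$$a(w)-\phi\,b(w)=w^TDKv=\sum_i\frac{c_i}{f_i-\phi}=0.$$

If $b(w)$ were zero, then $w$ would lie in $V$, contrary to (c). Hence $\pi(w)=b(w)^N\det G(v)\ne0$.

*Proof of* (ii). Let $sA+tB$ be positive definite, and put $C=sF+tI$. By (3.4),

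$$H=DKC+CK^TD$$

is positive definite. In particular $D$, $K$, and $C$ are invertible.

First consider the cone

$$Z=\{(y,v)\in\mathbb C^{2N}:G(v)y=0\}.$$

On the $N$ dimensional subspace of pairs $(y,v)=(Du,Cu)$, we have $G(v)y=u\circ Hu$. If this vanished for some $u\ne0$, the principal submatrix of $H$ on the support of $u$ would be singular, which is impossible. So $Z$ meets this subspace only at the origin. Each irreducible component of $Z$ is a cone and contains the origin. The intersection inequality of § 2 now gives

$$\dim Z\le N.\tag{4.3}$$

Let $U$ be the set of $w\in\mathbb C^N$ with all coordinates nonzero such that $R(w,\phi)y=0$ for some $\phi\in\mathbb C$ and some $y\ne0$. To show that $U$ lies in a proper algebraic subset, divide it according to the value of $\phi$.

*Case 1: $\phi$ differs from every $f_j$.* Put $v=(F-\phi I)w$. Then $(y,v,\phi)$ belongs to the constructible set $Y$ defined by

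$$(y,v)\in Z,\qquad y\ne0,\qquad v_j\ne0\ \text{ and }\ \phi\ne f_j\ \text{ for all }j,\qquad \sum_j\frac{v_j(K^Ty)_j}{f_j-\phi}=0.$$

The numerators in this sum are not all zero, because $K$ is invertible. As the $f_j$ are distinct, each $(y,v)$ allows only finitely many $\phi$. Hence $\dim Y\le N$ by (4.3). The map $(y,v,\phi)\mapsto(F-\phi I)^{-1}v$ is unchanged when $y$ is rescaled, so its nonempty fibers in $Y$ have dimension at least one. Its image contains every $w$ in this case, and has dimension at most $N-1$.

*Case 2: $\phi=f_m$ for some $m$.* The map $w\mapsto v=(F-f_mI)w$ is onto the hyperplane $v_m=0$. If row $m$ of $K$ has a nonzero entry off the diagonal, the lemma shows that $G(v)$ is invertible for all $w$ outside a hypersurface.

Otherwise row $m$ of $K$ is $e_m^T$, and column $m$ of $G(v)$ is zero by (4.2). Since $v_m=0$, deleting row and column $m$ from $G(v)$ leaves the matrix $G$ belonging to the corresponding principal submatrix of $K$. By the lemma, this is invertible for all $w$ outside a hypersurface. For such $w$, the null space of $G(v)$ is spanned by $e_m$. But $e_m^TKw=w_m\ne0$, so $R(w,f_m)$ has rank $N$.

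Thus $U$ lies in a proper algebraic subset. Since $U$ is invariant under nonzero scalings, some nonzero homogeneous polynomial vanishes on it. Multiply this polynomial by $\prod w_i$ and substitute $w=w(x)$ to obtain (ii). □

**COROLLARY 4.** *Let $f$ be any ratio. With probability one, evaluations at $n+2$ points drawn independently from a probability density on $X$ determine $f$, and $f$ can be computed from them in $O(n^3)$ operations.*

*Proof.* The first $n+1$ points almost surely form a simplex. If $f$ is not constant, its level sets have measure zero, so the values at these points are almost surely distinct. Then apply Theorem 2(i). If $f$ is constant, (2.1) shows that $A-f_0B$ annihilates a basis for every fitting pair, so the first $n+1$ evaluations already determine $f$. □

**COROLLARY 5.** *Let $f$ be a ratio with a strict local minimizer, and suppose that $f_0>f_1>\dots>f_n$ at the vertices of a simplex in $X$. The evaluations at the vertices and one more, at a deterministically chosen point, give $f$, its minimum, and its minimizer.*

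*Proof.* The ratio is definite by § 2. Test the rational points in the interior of $X$ in turn until one is safe. This uses no evaluations, and it ends by Theorem 2(ii). Apply Algorithm 1, obtain $f_*$ from (2.2), and obtain $\hat x_*$ from the null space of $A-f_*B$. □

The descent hypothesis here is the one used in Algorithm 3 of [4]. The last step is now a symmetric generalized eigenvalue problem, as it must be for a class containing the Rayleigh quotients.

## 5. Lower bounds and equal values

The next theorem holds for every placement of the points, so it applies to adaptive and random choices alike.

**THEOREM 3.** *Let a noncollinear ratio $f$ be evaluated at no more than $n+1$ points of $X$.*

(i) *Another ratio has the same values and gradients at these points. It can be taken definite if $f$ is definite.*

(ii) *If $f$ has a strict local minimizer $x_*$ which is not one of the points, then some definite ratio with the same values and gradients has an infimum smaller than $f_*=f(x_*)$.*

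*Proof.* Pairs of quadratics form a space of dimension $N(N+1)$, on which the evaluations impose at most $N^2$ linear conditions. As $N\ge2$, some fitting pair $(p^\circ,q^\circ)$ is not a multiple of $(p,q)$. For small $\varepsilon\ne0$,

$$\frac{p+\varepsilon p^\circ}{q+\varepsilon q^\circ}\tag{5.1}$$

is a ratio with the same data, and it is definite if $f$ is. It differs from $f$ because the representation of $f$ is unique up to a scalar. This proves (i).

For (ii), first suppose that a nonzero affine function $h$ vanishes at all the points. Choose $\lambda<f_*$ with $A-\lambda B$ positive definite. For $\tau>0$, the ratio $(p+\tau\lambda h^2)/(q+\tau h^2)$ is definite and has the same data. As $\tau\to\infty$, it tends to $\lambda$ at each point of $X$ where $h\ne0$.

Otherwise the points are the vertices of an $n$ dimensional simplex. Choose $i$ with $w_i(x_*)\ne0$, and note that $f_i>f_*$. If $f_j=f_i$ for some $j\ne i$, put

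$$q^\circ=w_iw_j,\qquad p^\circ=f_iw_iw_j.$$

If not, row $i$ of (3.3) is defined; put

$$q^\circ=w_i\sum_jK_{ij}w_j,\qquad p^\circ=w_i\sum_jK_{ij}f_jw_j.$$

Both pairs fit the data. For the second pair at $x_i$, this follows from $q^\circ(x_i)=1$ and $p^\circ-f_iq^\circ=w_i\,g_i^T(x-x_i)$. In every other case $q^\circ(x_k)=0$, and $p^\circ-f_kq^\circ$ is either zero or a product of two affine functions vanishing at $x_k$.

For either pair, $p^\circ-f_*q^\circ=w_iu$ with $u$ affine and not identically zero. Since $w_i(x_*)\ne0$, the value and gradient of this product do not both vanish at $x_*$. Those of $p-f_*q$ do. So for small $\varepsilon$ of a suitable sign, (5.1) takes values below $f_*$ near $x_*$. □

It remains to see what equal values can cost a deterministic method. The following algorithm avoids them by giving each new vertex a partner at which the value must be different.

**ALGORITHM 2.**

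*Input:* A subalgorithm evaluating a definite ratio $f$, and an $n$ dimensional simplex in the interior of $X$.

*Step 0.* Evaluate $f$ at the vertices. If all values are equal and all gradients vanish, return that constant. Otherwise renumber so that $f_0\ne f_1$ or $g_0^T(x_1-x_0)\ne0$. Let $L_k$ be the affine span of $x_0,\dots,x_k$.

*Step 1.* Evaluate $f$ at $\frac12(x_0+x_1)$. Find the pair $(p,q)$ on $L_1$ which has $q(x_0)=1$ and fits the three evaluations on this line.

*Step $k$, for $k=2,\dots,n$.* Put $r=p-f_kq$ and choose $z\in L_{k-1}$ with $r(z)\ne0$. Choose a nonzero $\tau<1$ such that

$$x_k'=x_k+\tau(z-x_k)\in X\qquad\text{and}\qquad\tau\,r(z)\,g_k^T(z-x_k)\ge0.$$

Evaluate $f$ at $x_k'$. Extend $(p,q)$ from $L_{k-1}$ to $L_k$ so that it fits the data at $x_k$ and $x_k'$, restricted to $L_k$.

**THEOREM 4.** *Algorithm 2 determines every definite ratio from at most $2n+1$ evaluations. No deterministic method, however it adapts to earlier evaluations, determines every definite ratio, or even the infimum of every definite ratio, from $2n$ evaluations.*

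*Proof.* The constant case follows as in Corollary 4. Otherwise $f$ is not constant on $L_1$. The true pair, normalized by $q(x_0)=1$, solves each linear system in the algorithm, so it suffices to show that each solution is unique.

If $(p',q')$ also fits the three evaluations on $L_1$, then $pq'-p'q$ has degree at most four and three double zeros, so it vanishes. The restricted forms of $p$ and $q$ are coprime by § 2. This gives uniqueness in Step 1.

In Step $k$, the point $z$ exists because $f$ is not constant on $L_1$, and $\tau$ exists because $x_k$ is interior to $X$. For the true pair,

$$r(x_k')=\tau(1-\tau)\,q(x_k)\,g_k^T(z-x_k)+\tau^2r(z)\ne0$$

by the choice of sign. Write $x,\phi,g$ and $x',\phi',g'$ for the data at $x_k$ and $x_k'$. Then $\phi\ne\phi'$, and neither point lies in $L_{k-1}$. Put

$$\kappa=\frac{g^T(x'-x)}{\phi'-\phi},\qquad\kappa'=\frac{g'^T(x-x')}{\phi-\phi'}.$$

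The restriction of $f$ to the line through $x$ and $x'$ is definite and nonconstant, so it is not collinear. Apply Corollary 2 on this line to get $\kappa\kappa'\ne1$.

The difference of two solutions in Step $k$ has the form $(hu_1,hu_2)$, where $h,u_1,u_2$ are affine on $L_k$ and $h$ vanishes exactly on $L_{k-1}$. This difference fits the data at $x$ and $x'$, where $h\ne0$. Hence, for all $\xi\in L_k$,

$$u_1(\xi)-\phi\,u_2(\xi)=u_2(x)\,g^T(\xi-x),\qquad u_1(\xi)-\phi'u_2(\xi)=u_2(x')\,g'^T(\xi-x').$$

Subtract, and set $\xi=x'$ and then $\xi=x$, to get $u_2(x')=\kappa u_2(x)$ and $u_2(x)=\kappa'u_2(x')$. Both values are therefore zero. The displayed equations then give $u_1=u_2=0$. This proves uniqueness, and the algorithm has used $(n+1)+1+(n-1)=2n+1$ evaluations.

For the lower bound, use a resisting oracle in the manner of [11]. Assume that the method requests exactly $2n$ evaluations. Answer the first $n$ with value zero and gradient zero, and choose $c\ne0$ orthogonal to the corresponding vectors $\hat x$. For every positive definite $B$, these answers agree with the definite ratio

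$$f_B(x)=-\frac{(c^T\hat x)^2}{\hat x^TB\hat x}.$$

Its infimum is $-c^TB^{-1}c$, by the Cauchy–Schwarz inequality and the density of the multiples of vectors $\hat x$ in $\mathbb R^N$. An evaluation of $f_B$ at $x$ depends on $B$ only through $B\hat x$.

During the last $n$ requests, let $S$ be the span of the vectors $\hat x$ requested so far in this second stage. Maintain a positive definite $B$ which agrees with all answers and has $c\notin BS$. Start with $S=0$ and $B=I$. A request with $\hat x\in S$ needs no change in $B$.

For a request with $\hat x\notin S$, the space $T=BS+\mathbb Rc$ has dimension at most $n<N$. Since $BS+S^\perp=\mathbb R^N$, there are arbitrarily small $u\in S^\perp$ with $B\hat x+u\notin T$. By symmetric extension, there is a correspondingly small symmetric $E$ with $ES=0$ and $E\hat x=u$. Replace $B$ by $B+E$, answer the request, and add $\hat x$ to $S$. Positive definiteness, the earlier answers, and the condition $c\notin BS$ are all preserved.

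At the end $B^{-1}c\notin S$, so some $u\in S^\perp$ has $u^TB^{-1}c\ne0$. The ratios $f_B$ and $f_{B+uu^T}$ give the same $2n$ answers. Their infima differ by

$$\frac{(u^TB^{-1}c)^2}{1+u^TB^{-1}u}>0.\qquad\square$$

## 6. Summary and conclusions

Davidon's interpolation condition is the square denominator case of the linear equations (3.1). Dropping the restriction on the denominator raises the number of evaluations from $n+1$ to $n+2$. This holds with probability one for every ratio, and deterministically for definite ratios with distinct values on the initial simplex. The extra evaluation is necessary for every noncollinear ratio. When equal values may occur, the deterministic worst case on definite ratios is exactly $2n+1$.

Some randomness or adaptation is essential for bounds linear in $n$. Any fixed set of fewer than $\frac12(n+1)(n+2)$ points lies in the zero set of a nonzero quadratic $p$. With $q=1+x^Tx$ and small $\varepsilon\ne0$, the distinct definite ratios $p/q$ and $p/(q+\varepsilon p)$ have the same values and gradients on that set.

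These results concern exact data. They do not address the conditioning of (4.1), or the convergence of methods which use ratios as local models of more general objective functions.
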